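# Simplifying the Convergence Analysis of Cached Update Calibration with Noise Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Cache-Aided Asynchronous Federated Learning (CA²FL) corrects each server step with the latest stored update of every client. Its convergence theorem, due to Wang et al. (2023), gives a nonconvex rate in which delay and data heterogeneity never multiply. We give a short, self-contained proof. Shifting the global model by a moving average of the gradient noise turns the method into inexact gradient descent on every sample path, and triangle inequalities finish the argument. The proof also shows that the published statement needs one correction: its leading noise term must carry a factor $1+\kappa$, where $\kappa$ measures how unevenly the cache is refreshed. When $\kappa=\mathcal O(1)$, as under uniform or cyclic participation, we obtain the published rate term for term. A quadratic example shows that the dependence on $\kappa$ is necessary for every schedule with bounded delays.

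## 1. Introduction

Asynchronous federated learning lets the server proceed without waiting for slow clients (Nguyen et al., 2022). The price is that updates are stale and fast clients are overrepresented. CA²FL (Wang et al., 2023) addresses this by keeping one update per client on the server and using the stored updates to calibrate each step.

The cache makes the analysis delicate. A stochastic gradient is used in many rounds, so its noise is correlated with the current model. The original proof takes sixteen displays, many of them long, and imports a client drift lemma. It also sets this correlation to zero, a step questioned by X. Wang et al. (2024). Analyses of related methods handle the correlation by conditioning on an older model and estimating the resulting extra terms.

In this work we choose an auxiliary sequence for which the correlation never has to be estimated. Our contributions are as follows:

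- We prove the convergence theorem of CA²FL from one descent inequality, one noise bound and one bias bound. The proof needs no drift recursion and no result from the literature, and it allows a wider range of learning rates.
- We identify the factor $\kappa$ missing from the published bound and show that it is bounded under the usual participation models.
- We compute the exact asymptotic error on a quadratic for every schedule with bounded delays. The published rate holds with a uniform constant on a family of such schedules only if $\kappa$ is asymptotically bounded on that family, and in that case our theorem yields it.

## 2. Preliminaries

**Federated learning framework.** There are $N$ clients with smooth, possibly nonconvex losses $F_i$ on $\mathbb R^d$, and the goal is to minimize $f=\frac1N\sum_iF_i$. Write $f_0=f(x_1)$ and $f_*=\inf f$. A *job* $j$ is one run of $K$ local SGD steps by a client $i_j$, started from the global model of a round $s_j$:

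$$
y_{j,0}=x_{s_j},\qquad y_{j,k+1}=y_{j,k}-\eta_l\big(\nabla F_{i_j}(y_{j,k})+\varepsilon_{j,k}\big).
$$

Here $\varepsilon_{j,k}$ is the gradient noise. The job returns the update $y_{j,K}-y_{j,0}$.

**Cached update calibration.** In round $t=1,\dots,T$, the server receives updates $\Delta_t^i$ from a set $\mathcal S_t$ of $M$ clients. It holds a cached update $h_t^i$ for every client and sets

$$
x_{t+1}=x_t+\eta\Big[\frac1N\sum_{i=1}^Nh_t^i+\frac1M\sum_{i\in\mathcal S_t}(\Delta_t^i-h_t^i)\Big].\tag{2.1}
$$

It then overwrites $h_t^i$ by $\Delta_t^i$ for $i\in\mathcal S_t$ and sends $x_{t+1}$ to $M$ idle clients. The sets $\mathcal S_t$ and the start rounds form the *schedule*.

The original analysis takes every cache entry to be a computed update. Accordingly, the cache starts with one *initial job* per client, run from $x_1$. Appendix E covers a cache initialized at zero.

**The published rate.** Let $\sigma^2$ and $\sigma_g^2$ bound the gradient noise and the heterogeneity. Let $\tau_{\max}$ and $\zeta_{\max}$ bound the ages of arriving and cached updates, and put $\theta=1-M/N$. Theorem 4.1 of Wang et al. (2023) asserts that $\eta=\Theta(\sqrt{KM})$ and $\eta_l=\Theta(1/(\sqrt TK))$ give

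$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{f_0-f_*+\sigma^2}{\sqrt{TKM}}+\frac{\sigma^2+K\sigma_g^2}{TK}+\frac{(\tau_{\max}^2+\theta^2\zeta_{\max}^2)\sigma^2}{T}\Big).\tag{2.2}
$$

**Cache lifetimes.** We consider the $N$ initial jobs and the $MT$ received jobs. Let $a_j\ge s_j$ be the round in which job $j$ arrives, with $a_j=1$ for initial jobs. Let $b_j$ be the round in which it is overwritten, with $b_j=T$ if this has not happened by round $T$. Define the lifetime $\ell_j$ and the *lifetime factor* $\kappa$ by

$$
\ell_j=b_j-a_j,\qquad \kappa=\frac{M}{N^2T}\sum_j\ell_j^2.\tag{2.3}
$$

If each client reports once every $N/M$ rounds, then $\kappa\to1$ as $T\to\infty$.

## 3. Proposed Analysis: Noise Averaging

**Bias and noise.** Put $g_j=\frac1K\sum_{k<K}\nabla F_{i_j}(y_{j,k})$ and $\varepsilon_j=\frac1K\sum_{k<K}\varepsilon_{j,k}$, so that job $j$ returns $-\eta_lK(g_j+\varepsilon_j)$. Its weight in (2.1) is

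$$
w_{tj}=\begin{cases}1/M&\text{if it is received in round }t,\\ 1/N&\text{if it is cached and kept in round }t,\\ -\theta/M&\text{if it is cached and overwritten in round }t,\\ 0&\text{otherwise.}\end{cases}
$$

In each round, the weights belonging to any one client sum to $1/N$. The absolute weights of received jobs sum to $1$, and those of cached jobs sum to $2\theta$. The corresponding sums of squares are $1/M$ and $\theta/M$.

With $\gamma=\eta\eta_lK$, the update (2.1) reads

$$
x_{t+1}=x_t-\gamma u_t,\qquad u_t=\nabla f(x_t)+e_t+n_t,\tag{3.1}
$$

where $e_t=\sum_jw_{tj}g_j-\nabla f(x_t)$ is the bias and $n_t=\sum_jw_{tj}\varepsilon_j$ is the noise.

**Averaged noise.** Let $L$ be the smoothness constant and $\beta=\gamma L$. Define

$$
q_1=0,\qquad q_{t+1}=(1-\beta)q_t+\beta n_t,\qquad z_t=x_t+q_t/L.
$$

The term $n_t$ cancels from the increment of $z_t$, leaving

$$
z_{t+1}=z_t-\gamma\big(\nabla f(x_t)+e_t+q_t\big).\tag{3.2}
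$$

**Discussion.** On every sample path, (3.2) is gradient descent on $f$ with an error of norm at most $\|e_t\|+2\|q_t\|$. Only the size of $q_t$ matters, and its correlation with $x_t$ is irrelevant. That size is a sum of squares, because the $\varepsilon_j$ are orthogonal.

To bound $e_t$, we compare every job with noiseless local training started from the *current* model. Heterogeneity then enters only through a uniform average over all clients at a single point.

## 4. Convergence Analysis

**Theorem 4.1** (*Informal*; see Appendix B for the formal statement and Appendix C for the proof). *Suppose the losses are smooth and the variances and delays are bounded. With $\eta=\Theta(\sqrt{KM})$, $\eta_l=\Theta(1/(\sqrt TK))$ and $T$ large enough, CA²FL satisfies*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\mathcal O\Big(\frac{f_0-f_*+(1+\kappa)\sigma^2}{\sqrt{TKM}}+\frac{\sigma^2+K\sigma_g^2}{TK}+\frac{(\tau_{\max}^2+\theta^2\zeta_{\max}^2)\sigma^2}{T}\Big).\tag{4.1}
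$$

*Remark* 4.2. The only difference from (2.2) is the factor $1+\kappa$. The central claim of Wang et al. (2023) therefore holds for all schedules: $\sigma_g$ is absent from the $T^{-1/2}$ term and is not multiplied by a delay.

*Remark* 4.3. Proposition B.6 gives $\kappa\le M\zeta_{\max}/N$ for every schedule. It also gives $\kappa\le2$ for cyclic participation and $\mathbb E\kappa\le2$ for uniform participation. If the server samples uniformly among idle clients, then $\mathbb E\kappa\le4$ whenever $\tau_{\max}\le N/M$. The delays reported in the experiments of Wang et al. (2023) all lie in this range.

## 5. Necessity of the Lifetime Factor

An update that stays in the cache for $\ell$ rounds receives total weight $\ell/N$, and so does its noise. Uneven lifetimes therefore increase the variance.

**Theorem 5.1** (proof in Appendix D). *Fix $N,M,K$, $\sigma>0$ and any infinite schedule with finite $\tau_{\max}$ and $\zeta_{\max}$. Let $F_i(x)=x^2/2$ on $\mathbb R$, let $x_1=0$, and let the noises be independent and uniform on $\{\pm\sigma\}$. With $\eta=\sqrt{KM}$ and $\eta_l=1/(\sqrt TK)$, as $T\to\infty$,*

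$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2=\Big(\frac\kappa2+o(1)\Big)\frac{\sigma^2}{\sqrt{TKM}}.
$$

*Remark* 5.2. Take $N=2$ and $M=1$, with both clients always active. Let the slow client report in the rounds divisible by an integer $P\ge2$, and the fast client in all other rounds. Then $\tau_{\max}<P$, $\zeta_{\max}<2P$ and $\kappa\ge P/4-o(1)$. The error is at least $(P/8-o(1))\sigma^2/\sqrt{TK}$.

On this instance, (2.2) would give $C\sigma^2/\sqrt{TK}+\mathcal O(1/T)$ with $C$ independent of $P$. Hence (2.2), with a constant independent of the delays, is false under bounded delays alone. The explicit bound in Theorem B.7 of Wang et al. (2023) has $C=3/2$ and fails for $P\ge13$.

## 6. Conclusions

Averaging the noise over about $1/(\gamma L)$ rounds reduces CA²FL to inexact gradient descent. This gives a short proof of its convergence rate and shows exactly how the leading noise term depends on the schedule. We have not optimized numerical constants.

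## A. Related Work

**Methods with cached updates.** Rule (2.1) has the form of SAGA (Defazio et al., 2014). FedVARP (Jhunjhunwala et al., 2022) analyzes it for synchronous rounds with uniform sampling, and Wang et al. (2023) consider it under bounded delays. Two steps of the latter proof are unjustified. Their (F.4) replaces cached stochastic gradients by their means in an inner product with $\nabla f(x_t)$. Their (F.6) applies a client-averaged drift bound to individual clients. Our proof uses neither step.

The first issue was noted by X. Wang et al. (2024), who resolve it for the plain cache average by conditioning on the oldest model in use. Cache averaging is also studied by Gu et al. (2021), Maranjyan & Richtárik (2025), You & Pu (2025) and Chang et al. (2025). The last of these splits the error into noise, bias and delay terms, including for CA²FL. Delay factors in the leading noise term already occur in the upper bounds of Gu et al., X. Wang et al. and You & Pu. We are not aware of an earlier bound for (2.1) that is matched schedule by schedule.

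**Auxiliary sequences and correlated noise.** The sequence $z_t$ is a perturbed iterate in the sense of Mania et al. (2017). The closest argument is that of Koloskova et al. (2023), who treat linearly correlated noise by restarting a virtual sequence every $1/(\gamma L)$ steps. Our moving average is a smooth version of their restart and needs no separate treatment of restart rounds. Controlling an iteration pathwise through weighted averages of its noise is classical in stochastic approximation; see I.-J. Wang et al. (1997). Viewing noiseless local training as a surrogate gradient is also an existing idea; see Charles & Konečný (2021).

## B. Assumptions and Formal Statements

**Assumption B.1** (Smoothness). Every $\nabla F_i$ is $L$-Lipschitz, with $L>0$, and $f_*>-\infty$.

**Assumption B.2** (Bounded Variance). Every local step uses a fresh independent sample, and its stochastic gradient is unbiased with variance at most $\sigma^2$. Moreover, $\frac1N\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2$ for all $x$.

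**Assumption B.3** (Bounded Delays). The schedule is fixed. A job received in round $t$ has $t-s_j\le\tau_{\max}$. A job in the cache at the start of round $t$ has $t-s_j\le\zeta_{\max}$.

These are the assumptions used in the original proof, which likewise takes expectations with the schedule held fixed. A random schedule that is independent of the samples is covered by conditioning on it.

A job with $\ell_j>0$ is in the cache at the start of round $b_j$. Since $s_j\le a_j$, every job satisfies $\ell_j\le\zeta_{\max}$.

**Theorem B.4** (Convergence of CA²FL). *Let $\gamma=\eta\eta_lK$, $\beta=\gamma L$, $\alpha=\eta_lKL$ and $D=\tau_{\max}+2\theta\zeta_{\max}$. Suppose Assumptions B.1–B.3 hold and*

$$
\alpha\le\tfrac18,\qquad \beta+2\beta^2D^2\le1.\tag{B.1}
$$

*Then, for an absolute constant $C$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le C\Big[\frac{f_0-f_*}{\gamma T}+\frac{(1+\kappa)\beta\sigma^2}{KM}+\alpha^2\Big(\frac{\sigma^2}K+\sigma_g^2\Big)+\frac{\beta^2D^2\sigma^2}{KM}\Big].\tag{B.2}
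$$

Condition (B.1) is weaker than what the original proof requires. The bound $\alpha\le1/8$ is the hypothesis of its Lemma G.2. Its constraint (F.12) reads $\beta+\beta^2(6\tau_{\max}^2+12\theta^2\zeta_{\max}^2)\le1$, which implies our second inequality because $D^2\le3\tau_{\max}^2+6\theta^2\zeta_{\max}^2$. Its further constraint (F.13) is not needed.

**Corollary B.5.** *For $\eta=\sqrt{KM}$, $\eta_l=1/(\sqrt TK)$ and $T\ge64L^2KM(1+D)^2$, the rate (4.1) holds with a constant depending only on $L$.*

This follows by substituting $\gamma=\sqrt{KM/T}$ and $\alpha=L/\sqrt T$. Constant multiples of these learning rates change only the constants.

**Proposition B.6** (Size of the lifetime factor).

1. *Always $\kappa\le\frac MN\max_j\ell_j\le\frac MN\zeta_{\max}$. If clients report in a fixed cyclic order, then $\kappa\le2$.*
2. *If the $\mathcal S_t$ are independent uniform $M$-subsets, then $\mathbb E\kappa\le2$.*
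3. *If each new model is sent to $M$ idle clients chosen uniformly given the past, and every job arrives with delay at most a fixed $\tau_{\max}$, then $\mathbb E\kappa\le2+2M\tau_{\max}/N$.*

## C. Convergence Analysis for CA²FL

*Proof of Theorem B.4.* For a random sequence $v=(v_t)$, define

$$
\|v\|_T=\Big(\frac1T\sum_{t=1}^T\mathbb E\|v_t\|^2\Big)^{1/2}.
$$

This is an $L^2$ norm, and it does not increase when a sequence is delayed and padded with zeros. All norms below are finite, because the gradients are Lipschitz and the noises are square integrable.

**Descent.** Let $p_t=\nabla f(x_t)+e_t+q_t$. Smoothness, (3.2) and the identity $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ give

$$
f(z_{t+1})\le f(z_t)-\frac\gamma2\Big(\|\nabla f(z_t)\|^2+(1-\beta)\|p_t\|^2-\|p_t-\nabla f(z_t)\|^2\Big).
$$

Since $\|\nabla f(z_t)-\nabla f(x_t)\|\le\|q_t\|$, the last norm is at most $\|e_t\|+2\|q_t\|$. Summing over $t$, with $z_1=x_1$, yields

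$$
\|\nabla f(z)\|_T^2+(1-\beta)\|p\|_T^2\le A^2+\big(\|e\|_T+2\|q\|_T\big)^2,\qquad A=\sqrt{\frac{2(f_0-f_*)}{\gamma T}}.
$$

Set $B=A+\|e\|_T+3\|q\|_T$. By the triangle inequality,

$$
\|\nabla f(x)\|_T\le B,\qquad\sqrt{1-\beta}\,\|\nabla f(x)+e\|_T\le B.\tag{C.1}
$$

**Bounding the noise.** List the jobs by start round, and the steps of each job in order. Every query point is determined by earlier samples, so the $\varepsilon_{j,k}$ are martingale differences and hence orthogonal. The $\varepsilon_j$ are therefore orthogonal, with $\mathbb E\|\varepsilon_j\|^2\le\sigma^2/K$. Since $\sum_jw_{tj}^2\le2/M$,

$$
\|n\|_T\le\sigma\sqrt{2/(KM)}.\tag{C.2}
$$

Define $\varphi_r\in\mathbb R^T$ by $\varphi_r(t)=\beta(1-\beta)^{t-r-1}$ for $t>r$ and $\varphi_r(t)=0$ otherwise. In particular, $\varphi_T=0$. Then $q_t=\sum_jc_j(t)\varepsilon_j$, where

$$
c_j=\sum_{r<T}w_{rj}\varphi_r=\frac1N\sum_{a_j\le r<b_j}\varphi_r+\frac\theta M\big(\varphi_{a_j}-\varphi_{b_j}\big).\tag{C.3}
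$$

For initial jobs, $\varphi_{a_j}$ is omitted from the last bracket.

Write $|\cdot|$ for the Euclidean norm. Summed over all $t\ge1$, the inner product of $\varphi_a$ and $\varphi_b$ is $\beta(1-\beta)^{|a-b|}/(2-\beta)$. Truncation only decreases norms, so

$$
|\varphi_a|^2\le\beta,\qquad|\varphi_a-\varphi_b|^2\le2\beta^2|a-b|.
$$

The first term on the right of (C.3) thus has norm at most $\ell_j\sqrt\beta/N$. The second has norm at most $\sqrt\beta/M$, because $2\theta\beta\ell_j\le\beta D\le1$. It is nonzero for at most $2MT$ jobs, namely those received or overwritten. Orthogonality and Minkowski's inequality now give

$$
\|q\|_T\le\frac{\sigma}{\sqrt{KT}}\Big(\sum_j|c_j|^2\Big)^{1/2}\le(\sqrt\kappa+\sqrt2)\,\sigma\sqrt{\frac\beta{KM}}.\tag{C.4}
$$

**Bounding the bias.** Let $\Phi_i(x)$ be the average of the $K$ gradients used by noiseless gradient descent on $F_i$, started at $x$ with step size $\eta_l$. Each client's weights sum to $1/N$, so

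$$
e_t=\sum_jw_{tj}\big(g_j-\Phi_{i_j}(x_t)\big)+\frac1N\sum_i\big(\Phi_i(x_t)-\nabla F_i(x_t)\big).
$$

We apply the deterministic Lemma C.1 below, with $x=x_t$, to both sums. For the first sum, use the trajectory of job $j$. For the second, use the constant trajectory $y_k=x_t$, whose perturbations are $\xi_k=-\nabla F_i(x_t)$. This gives

$$
(1-\alpha)\|e_t\|\le\sum_j|w_{tj}|\big(L\|x_t-x_{s_j}\|+\nu_j\big)+\frac{\alpha}{2N}\sum_i\|\nabla F_i(x_t)\|,
$$

where $\nu_j=\frac\alpha{K^2}\sum_{k<K}\|\sum_{m<k}\varepsilon_{j,m}\|$.

Orthogonality gives $(\mathbb E\nu_j^2)^{1/2}\le\alpha\sigma/\sqrt K$, and $\sum_j|w_{tj}|\le3$. Assumption B.2 gives $\frac1N\sum_i\|\nabla F_i(x_t)\|\le\sigma_g+\|\nabla f(x_t)\|$. Finally, with $u_t=0$ for $t\le0$, equation (3.1) and Assumption B.3 give

$$
\sum_j|w_{tj}|\,L\|x_t-x_{s_j}\|\le\beta\sum_{r=1}^{\tau_{\max}}\|u_{t-r}\|+2\theta\beta\sum_{r=1}^{\zeta_{\max}}\|u_{t-r}\|.
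$$

The right side has $\|\cdot\|_T$ norm at most $\beta D\|u\|_T$. Since $u=\nabla f(x)+e+n$, we obtain

$$
(1-\alpha)\|e\|_T\le\beta D\|\nabla f(x)+e\|_T+\frac\alpha2\|\nabla f(x)\|_T+R,\tag{C.5}
$$

where $R=\beta D\|n\|_T+3\alpha\sigma/\sqrt K+\alpha\sigma_g/2$.

**Merging pieces.** Condition (B.1) says that $\alpha\le1/8$ and $\beta D\le\sqrt{(1-\beta)/2}$. Inserting (C.1) into (C.5),

$$
\tfrac78\|e\|_T\le\big(\tfrac1{\sqrt2}+\tfrac1{16}\big)B+R\le\tfrac79B+R.
$$

Hence $B\le A+3\|q\|_T+\frac89B+\frac87R$, and so

$$
\|\nabla f(x)\|_T\le B\le9A+27\|q\|_T+11R.\tag{C.6}
$$

Substituting (C.2) and (C.4) and squaring proves (B.2). □

### C.1. Supporting Lemma

**Lemma C.1.** *Let $\alpha=\eta_lKL<1$ and $y_{k+1}=y_k-\eta_l(\nabla F_i(y_k)+\xi_k)$, with arbitrary vectors $\xi_k$. For every $x$,*

$$
(1-\alpha)\Big\|\frac1K\sum_{k<K}\nabla F_i(y_k)-\Phi_i(x)\Big\|\le L\|y_0-x\|+\frac\alpha{K^2}\sum_{k<K}\Big\|\sum_{m<k}\xi_m\Big\|.
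$$

*Proof.* Let $\bar y_k$ be the noiseless trajectory from $x$. The quantity $Y=\frac1K\sum_{k<K}\|\nabla F_i(y_k)-\nabla F_i(\bar y_k)\|$ bounds the norm on the left. Subtracting the two recursions gives, for $k<K$,

$$
\|y_k-\bar y_k\|\le\|y_0-x\|+\eta_l\Big\|\sum_{m<k}\xi_m\Big\|+\eta_lKY.
$$

Multiply by $L$ and average over $k$. The left side is then at least $Y$, and the last term becomes $\alpha Y$. □

## D. Analysis of the Lifetime Factor

The proof of Theorem B.4 does not depend on this section.

*Proof of Proposition B.6.* The intervals $[a_j,b_j)$ of each client partition $\{1,\dots,T-1\}$. Thus $\sum_j\ell_j\le NT$, which gives the general bound in part 1. In a cyclic order, $\ell_j\le\lceil N/M\rceil\le2N/M$.

The same partition shows that $\sum_j\ell_j^2$ counts the triples $(i,r,t)$ with $r,t<T$ for which client $i$ does not report in $(\min\{r,t\},\max\{r,t\}]$. In part 2, this event has probability $(1-M/N)^{|t-r|}$.

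In part 3, suppose $t-r>\tau_{\max}$ and client $i$ is silent in $(r,t]$. Then it is idle after round $r$, and it is passed over in the draws for start rounds $r+1,\dots,t-\tau_{\max}$. Each draw selects a given idle client with conditional probability at least $M/N$. The event therefore has probability at most $(1-M/N)^{(|t-r|-\tau_{\max})_+}$.

Summing over the triples gives $\mathbb E\sum_j\ell_j^2\le2NT(\tau_{\max}+N/M)$, with $\tau_{\max}$ replaced by $0$ in part 2. □

*Proof of Theorem 5.1.* Here $L=1$ and $A=\sigma_g=0$. Both $\alpha$ and $\beta$ are of order $T^{-1/2}$, and $\kappa$ is bounded. By (C.4) and (C.6), $\|q\|_T$ and $B$ are $\mathcal O(T^{-1/4})$. Then (C.1) and (C.5) give $\|e\|_T=\mathcal O(T^{-1/2})$.

Since $\nabla f(x)=x$ and $z=x+q$, equation (3.2) becomes $z_{t+1}=(1-\beta)z_t-\beta e_t$ with $z_1=0$. Taking norms gives $\|z\|_T\le\|e\|_T$. Therefore

$$
\|\nabla f(x)\|_T^2=\|q\|_T^2+\mathcal O(T^{-3/4})=\frac{\sigma^2}{KT}\sum_j|c_j|^2+\mathcal O(T^{-3/4}).\tag{D.1}
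$$

Summing a geometric series in $\mathbb R^T$,

$$
\langle\varphi_r,\varphi_s\rangle=\frac{\beta}{2-\beta}\Big[(1-\beta)^{|r-s|}-(1-\beta)^{2T-r-s}\Big].
$$

This equals $\frac\beta2(1+o(1))$, uniformly for $|r-s|\le\zeta_{\max}$ and $r,s\le T-T^{3/4}$.

Consider a non-initial job with $b_j\le T-T^{3/4}$. Its weights are supported on $[a_j,b_j]$, have absolute value at most $1$, and sum to $\ell_j/N$. Hence $|c_j|^2=\frac\beta2(\ell_j^2/N^2+o(1))$, uniformly over such jobs. The other $\mathcal O(T^{3/4})$ jobs have $|c_j|^2=\mathcal O(\beta)$ and $\ell_j=\mathcal O(1)$. It follows that

$$
\sum_j|c_j|^2=\frac{\beta T}{2M}\big(\kappa+o(1)\big).
$$

Substituting this and $\beta=\sqrt{KM/T}$ into (D.1) completes the proof. □

## E. Convergence Analysis with a Zero Initial Cache

**Proposition E.1.** *Suppose $h_1^i=0$ for all $i$, and count these entries as having start round $1$ in Assumption B.3. Let*

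$$
G^2=\sigma_g^2+\|\nabla f(x_1)\|^2,\qquad\Gamma^2=\frac{N(\zeta_{\max}+1)G^2}{MT}.
$$

*Then Theorem B.4 holds with $\big(\alpha^2+\beta^2D^2+\beta(\zeta_{\max}+1)\big)\Gamma^2$ added inside the bracket of (B.2). With the learning rates of Corollary B.5 and the other parameters fixed, this term is $\mathcal O(T^{-3/2})$.*

*Proof.* Regard a zero entry as a job with the constant trajectory $x_1$ and the deterministic perturbations $\varepsilon_{j,k}=-\nabla F_{i_j}(x_1)$. Then $\nu_j\le\frac\alpha2\|\varepsilon_j\|$. Every pathwise step of Appendix C remains valid, as do the moment bounds for the non-initial jobs.

Initial jobs have nonzero weight only for $t\le\zeta_{\max}+1$. In those rounds, Cauchy–Schwarz gives

$$
\sum_{j\text{ initial}}|w_{tj}|\,\|\varepsilon_j\|\le G\sqrt{N/M}.
$$

These jobs therefore add at most $\Gamma$ to the bound (C.2), and at most $\alpha\Gamma/2$ to $R$ through the $\nu_j$. Since $|\varphi_r|\le\sqrt\beta$, they add at most $\sqrt{\beta(\zeta_{\max}+1)}\,\Gamma$ to the bound (C.4). Inserting these additions into (C.6) proves the claim. □
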